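\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remk}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf An accelerated entropic proximal point method and its optimal convergence rate $d/N^{3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bregman proximal point method with the entropy kernel solves balanced and unbalanced optimal transport with a fixed, moderate regularization parameter. Its error after $N$ steps is $\mathcal O(\log d/N)$, where $d$ is the number of variables. The known accelerated analyses need geometric conditions that the entropy does not satisfy globally. We determine how much the outer iteration can be accelerated. We (1) construct a deterministic method whose error after $N$ inexact proximal steps is $\mathcal O(d/N^3)$ for every convex objective, and (2) prove that every deterministic method has worst-case error $\Omega(N^{-1}\log(1+d/N^2))$ when $d\ge5(N+1)$. Thus acceleration begins at $N\approx\sqrt d$, and from there until $N\approx d$ the optimal error is $d/N^3$ up to absolute constants. The same optimal rate holds for gradient methods on functions that are smooth relative to the entropy. In particular, the assumption $d=\Omega(N^2)$ in the recent impossibility theorem of Aguirre and Ostrovskii is necessary.
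\end{abstract}

\section{Introduction}

Unbalanced optimal transport (UOT) compares two positive vectors $\mathbf a\in\R^n$ and $\mathbf b\in\R^m$ whose total masses may differ. For a cost matrix $\mathbf C\ge0$, it reads
\begin{equation}\label{eq:uot}
\min_{\mathbf P\ge0}\ \ip{\mathbf C}{\mathbf P}+\lambda_1\mathrm{KL}(\mathbf P\mathbf 1_m\mid\mathbf a)+\lambda_2\mathrm{KL}(\mathbf P^T\mathbf 1_n\mid\mathbf b).
\end{equation}
The Scaling algorithm \cite{chizat} solves an entropic regularization of this problem, and it becomes slow and unstable as the regularization tends to zero. Following work on the balanced problem \cite{xie,yang}, Chen, Wang, Liu and Cui \cite{source} keep the parameter $\beta$ fixed and iterate the entropic proximal map
\begin{equation}\label{eq:prox}
y\ \longmapsto\ \arg\min_{x\ge0}\ f(x)+\beta\,\mathrm{KL}(x\mid y).
\end{equation}
Here $f$ is the objective of \eqref{eq:uot}, and the plan is written as a vector $x$ of length $d=nm$. Their method IBPUOT has error $\mathcal O(1/N)$ after $N$ steps.

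They also propose an accelerated version, AIBPUOT, whose purpose is to converge faster without decreasing $\beta$. Its rate is $\mathcal O(1/N^\gamma)$, where $\gamma$ is the triangle scaling exponent of the kernel \cite{hanzely}. For the entropy, however, $\gamma=1$. They obtain a larger exponent only while the momentum coefficient stays bounded away from zero, and their experiments rely on a heuristic. Both convergence proofs use only the convexity of $f$ and inexact evaluations of \eqref{eq:prox}. This leaves the following question: \emph{what is the smallest error that can be guaranteed with $N$ evaluations of \eqref{eq:prox} at a fixed $\beta$?}

For the Euclidean kernel the answer is of order $1/N^2$ \cite{guler,jang}, and proximal oracles built from $\ell_p$ norms are studied in \cite{adil}. For Bregman kernels, most of the literature concerns gradient methods under relative smoothness. The accelerated rates in \cite{hanzely,scieur,yamashita} require additional geometric conditions, or depend on quantities observed during the run. Dragomir, Taylor, d'Aspremont and Bolte \cite{dragomir} proved that the rate $1/N$ cannot be improved for a worst-case kernel. The work closest to ours is that of Aguirre and Ostrovskii \cite{AO}. For functions on the simplex that are $L$-smooth relative to the entropy, they prove the lower bound $L/(4(N+1))$ when $d\ge8(N+1)^2+N$. For $N\gg d$, cutting plane methods converge linearly. In the range $\sqrt d\ll N\ll d$ we know of no earlier unconditional guarantee better than $\mathcal O(\log d/N)$, for either oracle.

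We settle this range. Let $\mathcal E_N$ be the smallest worst-case error of a deterministic method that evaluates \eqref{eq:prox} $N$ times, over all convex objectives with a minimizer of mass at most $M$. We prove that, for $d\ge5(N+1)$ and absolute constants $c,C>0$,
\begin{equation}\label{eq:main}
c\,\frac{\beta M}{N}\log\Bigl(1+\frac d{N^2}\Bigr)\ \le\ \mathcal E_N\ \le\ C\beta M\min\Bigl\{\frac{\log d}{N},\ \frac d{N^3}\Bigr\}.
\end{equation}
Our contributions are the following.
\begin{itemize}
\item We construct an accelerated entropic proximal point method, AEPP, with error $\mathcal O(\beta Md/N^3)$ (Theorem \ref{thm:upper}). It needs no triangle scaling property and no lower bound on the entries of the solution. It accepts the inexactness criterion of \cite{source}.
\item We prove the lower bound in \eqref{eq:main} (Theorem \ref{thm:lower}). Hence $\mathcal E_N$ is of order exactly $\beta Md/N^3$ for $\sqrt d\le N\le d/5-1$. For $n\times n$ plans, a black-box outer iteration starts to accelerate after about $n$ steps, and its error then decays cubically.
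\item We prove that $Ld/N^3$ is the optimal error of gradient methods for entropy-smooth functions in the same range (Theorem \ref{thm:grad}). These functions can therefore be minimized with error $o(L/N)$ whenever $d=o(N^2)$.
\end{itemize}

These results count oracle calls. Between two calls, AEPP solves convex problems that involve integrals of log-concave densities, and its constants are large, so we do not propose it as a practical solver. Our hard instances are general convex functions, so the lower bound does not restrict methods that exploit the formula \eqref{eq:uot}.

The proofs use several known ideas. The outer structure of AEPP is that of an accelerated level method \cite{lan}. Its centers are chosen by a relative of the center of gravity method \cite{levin}, which we analyze with the shift of measure used in PAC-Bayesian margin bounds \cite{langford}. The task they solve is a form of nested convex body chasing \cite{bubeck}. The exponent $3$ is known from the lower bound for Euclidean-smooth functions on an $\ell_1$ ball \cite{guzman}, and we claim no priority for that fixed-norm setting. The difficulty specific to the entropy is that the relevant norm changes with the iterates and degenerates at the boundary. Theorem \ref{thm:center} and Lemma \ref{lem:step} deal with this. Our lower bounds adapt the resisting oracle of \cite{AO}, which builds on \cite{GN}.

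Section \ref{sec:2} fixes the model. Section \ref{sec:3} presents AEPP and its convergence analysis. Section \ref{sec:4} proves the lower bound, and Section \ref{sec:5} treats gradient methods.

\section{Notation and preliminaries}\label{sec:2}

Inequalities, logarithms and the maximum $x\vee y$ of vectors are taken entrywise, and $s_+=\max\{s,0\}$. A vector is \emph{positive} if all of its entries are. For a positive $\omega$ we write $\|x\|_\omega^2=\sum_jx_j^2/\omega_j$. The probability simplex in $\R^d$ is denoted by $\Delta$.

The Bregman distance of the entropy $h(x)=\sum_jx_j(\log x_j-1)$ is
\[
D(x,y)=\mathrm{KL}(x\mid y)=\sum_j\Bigl(x_j\log\frac{x_j}{y_j}-x_j+y_j\Bigr).
\]
It is jointly convex and positively homogeneous, and $D(x,y)\le\|x-y\|_y^2$. For positive $x,y$ and $v\ge0$ it satisfies the three points identity
\begin{equation}\label{eq:three}
\ip{\log y-\log x}{v-x}=D(v,x)+D(x,y)-D(v,y).
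\end{equation}

\begin{defn}[problem class]
The class $\mathcal F(d,M)$ consists of the proper closed convex functions $f$ whose domain lies in $\R^d_+$ and contains a positive vector, and which have a minimizer $x^*$ with $\|x^*\|_1\le M$. We write $f^*=f(x^*)$.
\end{defn}

The objective of \eqref{eq:uot} belongs to this class with $M=\max\{\|\mathbf a\|_1,\|\mathbf b\|_1\}$. Indeed, by the log-sum inequality, a plan of larger mass is improved by scaling it down.

\begin{defn}[proximal oracle]
Given a positive $y$, the oracle with tolerance $\nu\ge0$ returns a positive $x^+$ and the finite value $f(x^+)$, such that
\begin{equation}\label{eq:oracle}
\ell(v):=f(x^+)+\beta\ip{\log y-\log x^+}{v-x^+}-\nu\ \le\ f(v)\qquad\text{for all }v.
\end{equation}
\end{defn}

Condition \eqref{eq:oracle} is the criterion $0\in\partial_\nu f(x^+)+\beta(\nabla h(x^+)-\nabla h(y))$ of \cite{source}. For $\nu=0$ it characterizes the exact proximal point \eqref{eq:prox}.

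\begin{defn}[minimax error]
Consider deterministic methods that know $d,M,\beta,N$, make $N$ adaptive calls to the exact oracle, and output an arbitrary point $x$. The number $\mathcal E_N$ is the infimum, over these methods, of $\sup_{f\in\mathcal F(d,M)}(f(x)-f^*)$.
\end{defn}

Replacing $f$ by $x\mapsto f(Mx)/(\beta M)$, we assume $\beta=M=1$ in all proofs. Then
\begin{equation}\label{eq:init}
D(x^*,\mathbf 1/d)\le1+\log d.
\end{equation}
The plain proximal point method started at $x^0$ has error at most $\beta D(x^*,x^0)/N$ \cite{CT}. By \eqref{eq:init}, this gives the first upper bound in \eqref{eq:main}.

Linear images of log-concave distributions are log-concave. We also need the following standard estimates.

\begin{lem}[see {\cite[Section 5]{LV}}]\label{lem:lc}
Let $X$ be a real random variable with a log-concave density, mean $0$ and variance $\sigma^2$. Then $\mathbb P(X\ge0)\ge1/e$, the density is at most $1/\sigma$, and $\mathbb P(|X|>s\sigma)\le e^{1-s}$ for all $s\ge0$.
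\end{lem}

The tail bound gives $\E|X/\sigma|^k\le e\,k!$. Consequently,
\begin{equation}\label{eq:lc}
\mathbb P\Bigl(X\ge\frac\sigma6\Bigr)\ge\frac1e-\frac16>\frac15,
\qquad
\log\E\,e^{-X/(36\sigma)}\le e\sum_{k\ge2}36^{-k}<\frac1{432}.
\end{equation}

\section{An accelerated entropic proximal point method}\label{sec:3}

We describe the method in Section \ref{sec:3.1} and prove its rate in Section \ref{sec:3.2}.

\subsection{AEPP}\label{sec:3.1}

Fix a target value $t$. Each oracle call gives an inequality $\ell\le t$ that holds on the sublevel set $\{f\le t\}$. These inequalities define nested polytopes $Q_0\supseteq Q_1\supseteq\cdots$. We query the oracle at $y=(1-\theta)\bar x+\theta z^k$, where $\bar x$ is an anchor point and $z^k\in Q_k$ is a center. The call makes progress if $Q_{k+1}$ contains a point close to $z^k$ in the norm $\|\cdot\|_y$.

We therefore need centers with two properties. They should rarely be far from the next polytope. They should also stay large enough that the norms $\|\cdot\|_y$ remain under control. We first construct such centers, for a given radius $\delta>0$.

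Call a set \emph{admissible} if it is a compact convex subset of $\{x\ge0:\|x\|_1\le2\}$ that contains a positive vector. Put
\[
\rho=\frac{217}{\delta},\qquad \mu_l=\frac{4^{-l}}d,\qquad s_l=\frac{\rho}{\sqrt{\mu_l}}\qquad(l=0,1,2,\dots).
\]
The state of the center rule has two parts. The first is a list of integer depths $l_1,\dots,l_d\ge0$. It determines an index set $A$, a linear map $S:\R^d\to\R^A$ and weights $\omega$ by
\[
A=\{(j,l):0\le l\le l_j\},\qquad (Sx)_{j,l}=s_lx_j,\qquad\omega_j=\mu_{l_j}.
\]
The second is a convex piecewise affine penalty $\Lambda:\R^A\to[0,\infty)$. When $A$ grows, $\Lambda$ is regarded as independent of the new variables.

Let $\pi$ be the product on $\R^A$ of the Laplace densities $\frac12e^{-|\xi|}$. Define
\begin{align*}
G(\eta)&=\log\int e^{\ip\eta\xi-\Lambda(\xi)}\,\pi(\xi)\,d\xi,\\
r(x)&=-2\sum_{j=1}^d\Bigl(\sum_{l\le l_j}s_lx_j+\sum_{l>l_j}s_l\min\{x_j,\mu_{l-1}\}\Bigr),\\
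J(x)&=G^*(Sx)+r(x),
\end{align*}
where $G^*$ is the convex conjugate of $G$. Since $s_l\mu_{l-1}=4\rho\,2^{-l}/\sqrt d$, the function $r$ is finite, convex and continuous on $\R^d_+$.

The centers will be minimizers of $J$, with ties broken by least Euclidean norm. The term $G^*$ makes $Sz$ the mean of a log-concave measure. The term $r$ pays in advance for every later decrease of the weights.

Given a minimizer $z$ of $J$ on $Q$, the procedure $\textsc{Refine}(Q,z)$ repeats the following pass until $\omega\le z$, and then returns $(z,\omega)$:
\begin{quote}
Increase each $l_j$ by the least amount (possibly zero) that makes $\mu_{l_j}\le z_j$. Then replace $z$ by a minimizer of the new $J$ on $Q$.
\end{quote}
The rule starts with all depths zero and $\Lambda=0$. It obtains $(z^0,\omega^0)$ by applying \textsc{Refine} to a minimizer of $J$ on $Q_0$. Each later admissible set is processed by Algorithm \ref{alg:center}.

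\begin{algorithm}[ht]
\caption{Round $k$ of the center rule}\label{alg:center}
\begin{algorithmic}
\REQUIRE an admissible set $Q_{k+1}\subseteq Q_k$
\STATE let $z'$ minimize $J$ on $Q_{k+1}$, and put $p=2z^k-z'$
\STATE let $\hat p$ be the projection of $p$ onto $Q_{k+1}$ in the norm $\|\cdot\|_{\omega^k}$
\IF{$\|p-\hat p\|_{\omega^k}\le2\delta$}
\STATE call the round \emph{good}, and put $u^k=(z'+\hat p)/2$
\ELSE
\STATE call the round \emph{bad}
\STATE define $\zeta\in\R^A$ by $\zeta_{j,l_j}=(p_j-\hat p_j)\big/\bigl(\sqrt{\omega^k_j}\,\|p-\hat p\|_{\omega^k}\bigr)$, with all other entries zero
\STATE add $H(\xi)=(1+\ip\zeta{\xi-Sp})_+$ to $\Lambda$
\STATE replace $z'$ by a minimizer of the new $J$ on $Q_{k+1}$
\ENDIF
\STATE $(z^{k+1},\omega^{k+1})=\textsc{Refine}(Q_{k+1},z')$
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:test} uses these centers to test one target value. Its anchor $\bar x$ is kept separate from the proximal point $x$, because the oracle may return very small entries. Algorithm \ref{alg:aepp} finds the target value by bisection.

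\begin{algorithm}[ht]
\caption{$\textsc{Test}(t,I)$}\label{alg:test}
\begin{algorithmic}
\STATE start the center rule with $\delta=\sqrt d/I$ and $Q_0=\{x\ge0:\|x\|_1\le2\}$
\STATE $i=0$, \ $x=\bar x=z^0$
\FOR{$k=0,1,2,\dots$}
\STATE $\theta=2/(i+2)$, \ $y=(1-\theta)\bar x+\theta z^k$
\STATE call the oracle at $y$ to obtain $x^+$ and $\ell$, and put $Q_{k+1}=Q_k\cap\{\ell\le t\}$
\STATE \textbf{if} $Q_{k+1}$ contains no positive vector \textbf{then return} \textsc{fail}
\STATE run Algorithm \ref{alg:center}
\IF{the round is good}
\STATE $w=(1-\theta)\bar x+\theta u^k$, \ $\bar x\leftarrow w\vee x^+$, \ $x\leftarrow x^+$, \ $i\leftarrow i+1$
\STATE \textbf{if} $i=I$ \textbf{then return} $x$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\mathrm{AEPP}(\varepsilon)$}\label{alg:aepp}
\begin{algorithmic}
\STATE call the oracle at $\mathbf 1/d$ to obtain $x$, and put $B=f(x)$, \ $g=36d$
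\WHILE{$g>\varepsilon$}
\STATE run $\textsc{Test}(B-g/2,\,I)$ with $I=\lceil(36d/g)^{1/3}\rceil$
\STATE \textbf{if} it returns a point \textbf{then} replace $x$ by this point and $B$ by $B-g/4$
\STATE $g\leftarrow3g/4$
\ENDWHILE
\RETURN $x$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis of AEPP}\label{sec:3.2}

We first bound the number of bad rounds, and then estimate the progress of a good round. The following lemma collects the properties of $J$.

\begin{lem}\label{lem:J}
Fix a state of the center rule and an admissible set $Q$.
\begin{enumerate}
\item[(a)] For every $v\in\R^A$, we have $0\le G^*(v)\le\|v\|_1+\E_{\xi\sim\pi}\Lambda(v+\xi)$.
\item[(b)] $J$ attains its minimum on $Q$, and every minimizer $z$ is positive.
\item[(c)] For every minimizer $z$ there is an $\eta$ with $G(\eta)<\infty$ such that
\begin{equation}\label{eq:cert}
\ip\eta{Sx}-G(\eta)+r(x)\ge J(z)\qquad\text{for all }x\in Q,
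\end{equation}
and the log-concave probability density $q(\xi)=e^{\ip\eta\xi-\Lambda(\xi)-G(\eta)}\pi(\xi)$ has mean $Sz$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) We have $G^*(v)\ge-G(0)\ge0$. For the upper bound, translate the integral that defines $G$ by $v$, and use $\pi(v+\xi)\ge e^{-\|v\|_1}\pi(\xi)$. Since $\pi$ has mean zero, Jensen's inequality gives
\[
G(\eta)\ge\ip\eta v-\|v\|_1-\E_{\xi\sim\pi}\Lambda(v+\xi)\qquad\text{for every }\eta.
\]

(b) By (a), $G^*$ is a finite convex function. So $J$ is continuous on $Q$ and has a minimizer $z$. Suppose that $z_j=0$, and take a positive $x\in Q$. Consider the difference quotients along $z+\tau(x-z)$ as $\tau\downarrow0$. The quotient of the $j$-th summand of $r$ is at most $-2\sum_{l>l_j}s_l\min\{x_j,\mu_{l-1}/\tau\}$, which tends to $-\infty$. The quotients of the other terms of $J$ are bounded above by convexity. This contradicts the minimality of $z$.

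(c) Since $G^*$ is finite, the sum and chain rules for subdifferentials give an $\eta\in\partial G^*(Sz)$ such that $z$ minimizes $\ip\eta{Sx}+r(x)$ on $Q$. The function $G$ is convex by H\"older's inequality and closed by Fatou's lemma. Hence $G^*(Sz)=\ip\eta{Sz}-G(\eta)$ and $Sz\in\partial G(\eta)$. The first relation gives \eqref{eq:cert}.

An integrable log-concave function with full support decays exponentially. Therefore $G$ is finite near $\eta$, and it can be differentiated under the integral sign. The second relation now reads $Sz=\nabla G(\eta)=\E_q\xi$.
\end{proof}

Let $V$ denote the minimum of the current $J$ on the current set. This is our potential.

\begin{lem}[growth of the potential]\label{lem:V}
No operation of the center rule decreases $V$. Every bad round increases $V$ by at least $1/432$ before \textsc{Refine} is called.
\end{lem}

\begin{proof}
Shrinking the set cannot decrease $V$. Adding $H\ge0$ to $\Lambda$ decreases $G$, so it increases $J$.

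Consider a pass of \textsc{Refine} that starts from a minimizer $z$. It is well defined because $z$ is positive. Every index $(j,l)$ added to $A$ satisfies $z_j<\mu_{l-1}$. Hence the new function $r_{\rm new}$ agrees with $r$ near $z$. Thus $z$ is a local, and therefore global, minimizer of the convex function $G^*(Sx)+r_{\rm new}(x)$ on $Q$. Setting the new coordinates of $\eta$ to zero shows that $G^*_{\rm new}(S_{\rm new}x)\ge G^*(Sx)$. So $V$ does not decrease.

Now let round $k$ be bad. Let $J,G,V$ refer to the start of the round, and take $\eta$ and $q$ from Lemma \ref{lem:J}(c) for $z^k$ and $Q_k$. For $\xi\sim q$, put
\[
X=\ip\zeta{\xi-Sz^k},\qquad b=\ip\zeta{S(p-z^k)}=\ip\zeta{S(z^k-z')},
\]
where $z'$ is the minimizer computed in the first line of Algorithm \ref{alg:center}. The variable $X$ is log-concave, with mean zero and some variance $\sigma^2>0$. Moreover $H=(1+X-b)_+$.

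Suppose first that $b\le\sigma/6$. By \eqref{eq:lc}, $H\ge1$ with probability at least $1/5$. Therefore
\[
G_{\rm new}(\eta)-G(\eta)=\log\E_qe^{-H}\le-\frac{1-e^{-1}}5<-\frac18 .
\]
By \eqref{eq:cert}, $J_{\rm new}(x)\ge\ip\eta{Sx}-G_{\rm new}(\eta)+r(x)\ge V+1/8$ for all $x\in Q_k$.

Suppose next that $b>\sigma/6$, and put $\tau=1/(36\sigma)$. We have
\[
G(\eta-\tau\zeta)=G(\eta)-\tau\ip\zeta{Sz^k}+\log\E_qe^{-\tau X}.
\]
Using \eqref{eq:cert} and \eqref{eq:lc}, we obtain
\begin{align*}
J(z')&\ge\ip{\eta-\tau\zeta}{Sz'}-G(\eta-\tau\zeta)+r(z')\\
&\ge V+\tau b-\log\E_qe^{-\tau X}\ \ge\ V+\frac1{216}-\frac1{432}.
\end{align*}
Since $J_{\rm new}\ge J\ge J(z')$ on $Q_{k+1}$, the claim follows in this case too.
\end{proof}

We can now prove the main property of the centers. The bound is proportional to $1/\delta$, whereas the usual strong convexity argument gives $1/\delta^2$. This difference produces the cubic rate.

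\begin{thm}\label{thm:center}
For any nested sequence of admissible sets, chosen adaptively, every call of \textsc{Refine} terminates, and $\omega^{k+1}\le\omega^k\le z^k$ for all $k$. There are at most $C_0\sqrt d/\delta$ bad rounds, where $C_0=3\cdot10^6$. In every good round,
\begin{equation}\label{eq:good}
u^k\in Q_{k+1},\qquad u^k\ge\omega^{k+1}/2,\qquad\|u^k-z^k\|_{\omega^k}\le\delta.
\end{equation}
\end{thm}

\begin{proof}
At the start all depths are zero. Since $G^*\ge0$ and $\|x\|_1\le2$ on $Q_0$,
\[
V\ge-2\Bigl(2s_0+d\sum_{l\ge1}s_l\mu_{l-1}\Bigr)=-12\rho\sqrt d.
\]
By Lemma \ref{lem:V}, at any moment when $T$ penalties have been added,
\begin{equation}\label{eq:Vlow}
V\ge\frac T{432}-12\rho\sqrt d.
\end{equation}

For an upper bound, take any $x$ in the current set. Consider the penalty $H$ that was added in a bad round $k$. Its vector $\zeta$ has Euclidean norm one. In that round $s_{l_j}=\rho/\sqrt{\omega_j^k}$, and $x\in Q_{k+1}$. The optimality condition for the projection $\hat p$ therefore gives
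\[
\ip\zeta{S(x-p)}=\frac{\rho}{\|p-\hat p\|_{\omega^k}}\sum_j\frac{(p_j-\hat p_j)(x_j-p_j)}{\omega_j^k}\le-\rho\|p-\hat p\|_{\omega^k}\le-434 .
\]
Under $\pi$, the variable $\ip\zeta\xi$ has second moment $2$. Since $(s-a)_+\le s^2/(4a)$ for $a>0$,
\[
\E_{\xi\sim\pi}H(Sx+\xi)\le\E_{\xi\sim\pi}(\ip\zeta\xi-433)_+<\frac1{864}.
\]
We also have $r(x)\le-2\|Sx\|_1$. Lemma \ref{lem:J}(a) now yields $V\le J(x)\le T/864-\|Sx\|_1$. Together with \eqref{eq:Vlow}, this gives
\begin{equation}\label{eq:budget}
\frac T{864}+\|Sx\|_1\le12\rho\sqrt d .
\end{equation}
Hence $T\le864\cdot12\cdot217\,\sqrt d/\delta\le C_0\sqrt d/\delta$.

Inequality \eqref{eq:budget} holds after every pass of \textsc{Refine}. For a fixed positive $x$ in the current set, it bounds all the depths. Each pass increases a depth, so \textsc{Refine} terminates.

The depths never decrease, and the weights returned by \textsc{Refine} lie below both its input point and its output point. This gives $\omega^{k+1}\le\omega^k\le z^k$. In a good round it also gives $u^k\ge z'/2\ge\omega^{k+1}/2$. Finally, $u^k\in Q_{k+1}$ by convexity, and $u^k-z^k=(\hat p-p)/2$.
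\end{proof}

We turn to the good rounds. Their progress is measured by $f(x)+D(x,\bar x)$. The next lemma shows that keeping the anchor large costs only a quadratic term, however small the entries of $x^+$ are.

\begin{lem}\label{lem:step}
Let $y,x^+,w$ be positive vectors and let $0\le v\le w$. Then
\[
D(x^+,w\vee x^+)\le\ip{\log y-\log x^+}{v-x^+}+D(v,w)+\|w-y\|_y^2 .
\]
\end{lem}

\begin{proof}
The inequality is separable and homogeneous, so we may take $d=1$ and $y=1$. Write $s=x^+$ and $\psi(v)=(s-v)\log s+D(v,w)$. We must show that $D(s,w\vee s)\le\psi(v)+(w-1)^2$. The function $\psi$ is minimized at $sw$, so
\[
\psi(v)\ge s\log s+w(1-s).
\]
If $s\le w$, then
\[
D(s,w)-\psi(v)\le s(w-1-\log w)\le w(w-1-\log w)\le(w-1)^2,
\]
where the last step uses $w\log w\ge w-1$.

If $s>w$, then $D(s,w\vee s)=0$. When $s\ge1$, we have $\psi(v)\ge0$, because $v\le w<s$. When $w<s<1$, we have
\[
\psi(v)\ge(s-1)+w(1-s)=-(1-s)(1-w)\ge-(1-w)^2.\qedhere
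\]
\end{proof}

\begin{lem}\label{lem:test}
Let $\nu\le d/I^4$. Then $\textsc{Test}(t,I)$ makes at most $(C_0+1)I$ oracle calls. If it fails, then $t\le f^*$. Otherwise it returns a point $x$ with $f(x)\le t+9d/I^3$.
\end{lem}

\begin{proof}
By Theorem \ref{thm:center}, at most $C_0I$ calls lead to a bad round. At most $I$ calls lead to a good round or to failure.

Suppose that $t>f^*$. Moving slightly from $x^*$ toward a positive point of $\operatorname{dom}f$ gives a positive point of $Q_0$ at which $f\le t$. By \eqref{eq:oracle}, this point lies in every $Q_k$. So the test does not fail.

At the start of round $k$ we have $x\le\bar x$ and $\bar x\ge\omega^k/2$. This holds for $k=0$, and it is preserved because of \eqref{eq:good} and $\omega^{k+1}\le\omega^k$. It follows that $y\ge\omega^k/2$. In a good round, therefore,
\[
\|w-y\|_y^2=\theta^2\|u^k-z^k\|_y^2\le2\theta^2\delta^2 .
\]

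For $i\ge1$, let $U_i$ be the value of $f(x)+D(x,\bar x)$ after $i$ good rounds. Consider good round number $i+1$, and put $v=(1-\theta)x+\theta u^k\le w$. Lemma \ref{lem:step} and the definition of $\ell$ give
\[
U_{i+1}=f(x^+)+D(x^+,w\vee x^+)\le\ell(v)+D(v,w)+2\the\theta^2\delta^2+\nu .
\]
Since $u^k\in Q_{k+1}$, we have $\ell(v)\le(1-\theta)f(x)+\theta t$. By joint convexity, $D(v,w)\le(1-\theta)D(x,\bar x)$. Hence
\begin{equation}\label{eq:rec}
U_{i+1}-t\le(1-\theta)(U_i-t)+2\theta^2\delta^2+\nu,\qquad\theta=\frac2{i+2}.
\end{equation}
For $i=0$ we have $\theta=1$, and the terms with the factor $1-\theta$ are absent. Multiply \eqref{eq:rec} by $(i+1)(i+2)$ and sum over $i=0,\dots,I-1$. This gives
\[
I(I+1)(U_I-t)\le8I\delta^2+\tfrac13I(I+1)(I+2)\nu .
\]
With $\delta^2=d/I^2$, we conclude that $f(x)-t\le U_I-t\le8d/I^3+I\nu\le9d/I^3$.
\end{proof}

\begin{thm}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $d,N\ge1$ and $f\in\mathcal F(d,M)$, and let the oracle have tolerance $\nu\le\beta Md/N^4$. Then AEPP, with $\varepsilon$ depending only on $d$ and $N$, makes at most $N$ oracle calls and returns a point $x$ with
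\[
f(x)-f^*\le C\,\frac{\beta Md}{N^3}.
\]
\end{thm}

\begin{proof}
Put $C_1=73(C_0+1)$. For $N\ge2$ take $\varepsilon=C_1^3d/(N-1)^3$, and for $N=1$ take $\varepsilon=36d$. The values of $g$ used in the loop exceed $\varepsilon$ and decrease by the factor $3/4$. Each satisfies $I\le2(36d/g)^{1/3}$. The number of calls is therefore at most
\[
1+(C_0+1)\sum I\le1+\frac{2(C_0+1)}{1-(3/4)^{1/3}}\Bigl(\frac{36d}\varepsilon\Bigr)^{1/3}\le1+C_1\Bigl(\frac d\varepsilon\Bigr)^{1/3}=N
\]
for $N\ge2$. For $N=1$ the loop is empty. In particular, every $I$ is at most $N$, so Lemma \ref{lem:test} applies to every test.

We claim that $f(x)\le B\le f^*+g$ whenever the loop condition is checked. For the first call, \eqref{eq:oracle}, \eqref{eq:three} and \eqref{eq:init} give
\[
f(x)-f^*\le D(x^*,\mathbf 1/d)+\nu\le1+\log d+d\le36d .
\]
If a test fails, then $B\le f^*+g/2$. If it succeeds, the new point has value at most $B-g/2+9d/I^3\le B-g/4$, and $B-g/4\le f^*+3g/4$. In both cases the claim is preserved. At termination, $f(x)-f^*\le\varepsilon\le8C_1^3d/N^3$.
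\end{proof}

\section{A matching lower bound}\label{sec:4}

We construct the hard instances in Section \ref{sec:4.1} and analyze them in Section \ref{sec:4.2}.

\subsection{The hard instances}\label{sec:4.1}

We use maxima of shifted coordinates, together with the smallest-entry selection rule of \cite{AO}. Let $K=N+1$ and $d\ge5K$, so that $d-N\ge4d/5\ge4K$. Put
\[
\kappa=\frac1{4K^2},\qquad c_k=\frac1K-(k-1)\kappa\ \ge\ \frac3{4K}\qquad(1\le k\le K).
\]
Fix a deterministic method. When it makes its $k$-th query, let $j_k$ be the index of a smallest entry of that query outside $\{j_1,\dots,j_{k-1}\}$. Choose $j_K$ in the same way from its output. Define
\[
\varphi_k(x)=\max_{i\le k}\,(c_i-x_{j_i})_+ .
\]
The $k$-th query will be answered using $\varphi_k$, and the final objective will be built from $\varphi_K\ge\varphi_k$. The function $\varphi_K$ vanishes at the point $x^*\in\Delta$ that has entries $1/K$ on $j_1,\dots,j_K$. Since $c_i\le c_k-\kappa$ for $i>k$,
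\begin{equation}\label{eq:hide}
x_{j_k}-x_{j_i}\le\kappa\ \text{ for all }i>k\quad\Longrightarrow\quad\varphi_K(x)=\varphi_k(x).
\end{equation}

\subsection{Analysis of the hard instances}\label{sec:4.2}

\begin{thm}\label{thm:lower}
If $d\ge5(N+1)$, then
\[
\mathcal E_N\ge\frac{\beta M}{2(N+1)}\log\Bigl(1+\frac d{5(N+1)^2}\Bigr).
\]
\end{thm}

\begin{proof}
Put $\alpha=\log(1+d/(5K^2))$. Let $f_k=\alpha\varphi_k$ on $\Delta$ and $f_k=+\infty$ elsewhere. Then $f_K\in\mathcal F(d,1)$, and its minimum is $0$. We answer the $k$-th query $y$ with the exact proximal point $x$ of $f_k$ and the value $f_k(x)$.

By the optimality conditions, $x_j=Zy_je^{g_j}$, where $Z>0$, $0\le g_j\le\alpha$, and $g_j=0$ outside $\{j_1,\dots,j_k\}$. Put $b=Zy_{j_k}$. By the choice of $j_k$, every entry of $x$ outside $\{j_1,\dots,j_{k-1}\}$ is at least $b$. Since $x\in\Delta$, we get $b\le1/(d-N)\le5/(4d)$. So for every $i>k$, whichever index $j_i$ is chosen later,
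\[
x_{j_k}-x_{j_i}\le(e^\alpha-1)b\le\frac d{5K^2}\cdot\frac5{4d}=\kappa .
\]
By \eqref{eq:hide}, $f_K(x)=f_k(x)$. Since $f_K\ge f_k$ everywhere, $x$ is also the proximal point of $f_K$ at $y$. Thus all $N$ answers are those of the oracle for $f_K$.

Let $\hat x$ be the output. If $\hat x\notin\Delta$, its error is infinite. Otherwise $\hat x_{j_K}\le1/(d-N)\le1/(4K)$, and $f_K(\hat x)\ge\alpha(c_K-\hat x_{j_K})\ge\alpha/(2K)$.
\end{proof}

This completes the proof of \eqref{eq:main}. It also determines which rates of the form $\mathcal O(1/N^\gamma)$ sought in \cite{source} are available.

\begin{cor}\label{cor:gamma}
There are absolute constants $c,C>0$ such that, for $1<\gamma\le3$ and $d\ge25$,
\[
c\,d^{(\gamma-1)/2}\le\sup_{N\ge1}\frac{N^\gamma\mathcal E_N}{\beta M}\le C\,d^{(\gamma-1)/2}(\log d)^{(3-\gamma)/2}.
\]
\end{cor}

\begin{proof}
For the lower bound, take $N=\lfloor\sqrt d\rfloor-1$ in Theorem \ref{thm:lower}. Both upper bounds in \eqref{eq:main} hold for every $N$. Take their geometric mean with weights $(3-\gamma)/2$ and $(\gamma-1)/2$.
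\end{proof}

\begin{remk}
For $x^0=\mathbf 1/d$, the hard instance has $D(x^*,x^0)\le\log d$ and $f_K(x^0)\le\log d$. Consequently, for $\gamma>1$, no deterministic method can guarantee the error $C\bigl(f(x^0)-f^*+\beta D(x^*,x^0)\bigr)/N^\gamma$ with $C$ independent of $d$.
\end{remk}

\section{A gradient version of AEPP}\label{sec:5}

Following \cite{AO}, let $\mathrm{Ent}_d(L)$ be the class of convex functions $f:\Delta\to\R$ that are continuously differentiable on the relative interior of $\Delta$ and satisfy
\begin{equation}\label{eq:smooth}
f(x)\le f(y)+\ip{\nabla f(y)}{x-y}+L\,D(x,y)
\end{equation}
for all $x\in\Delta$ and all positive $y\in\Delta$. The oracle now returns $f(y)$ and $\nabla f(y)$ at a positive $y\in\Delta$. Let $\mathcal E_N^{\rm grad}$ be the minimax error over this class of deterministic methods that make $N$ calls and output a point of $\Delta$.

\begin{thm}\label{thm:grad}
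For all $d,N\ge1$ we have $\mathcal E_N^{\rm grad}\le CLd/N^3$, with an absolute constant $C$. If $d\ge5(N+1)$, then
\[
\mathcal E_N^{\rm grad}\ge\frac L{8(N+1)}\min\Bigl\{1,\ \frac d{5(N+1)^2}\Bigr\}.
\]
\end{thm}

\begin{proof}
We may take $L=1$. Write $f^*=\inf_\Delta f$.

\emph{Upper bound.} In Algorithm \ref{alg:test}, take $Q_0=\Delta$ and $\ell(v)=f(y)+\ip{\nabla f(y)}{v-y}$. After a good round, set $x=\bar x=w$. All queries are then positive points of $\Delta$, and $\bar x\ge\omega^k/2$ still holds. In a good round, \eqref{eq:smooth} gives
\[
f(w)\le\ell(w)+\|w-y\|_y^2\le(1-\theta)f(\bar x)+\theta t+2\theta^2\delta^2 .
\]
This is \eqref{eq:rec} with $\nu=0$, so Lemma \ref{lem:test} holds with the same proof.

In Algorithm \ref{alg:aepp}, let $\ell$ be the linearization of $f$ at $\mathbf 1/d$. Let the initial $x$ minimize $\ell+D(\cdot,\mathbf 1/d)$ on $\Delta$, and let $B$ be the minimum value. Then $f(x)\le B\le f^*+\log d$. The proof of Theorem \ref{thm:upper} now applies unchanged.

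\emph{Lower bound.} We smooth the functions of Section \ref{sec:4.1} by the right Bregman--Moreau envelope, as in \cite{AO}, but with a slope adapted to the dimension. Put $\alpha=\frac12\min\{1,d/(5K^2)\}$ and
\[
f_k(x)=\min_{u\ge0}\ \{\alpha\varphi_k(u)+D(x,u)\}\qquad(x\ge0).
\]
By joint convexity, $f_k$ is convex. Also $0\le f_k\le\alpha\varphi_k$, so $f_K(x^*)=0$.

Let $y$ be positive, and let $u$ attain the minimum that defines $f_k(y)$. The function $\alpha\varphi_k$ is nonincreasing and $\alpha$-Lipschitz in each variable, and $\partial_{u_j}D(y,u)=1-y_j/u_j$. Hence $y\le u\le y/(1-\alpha)$. Using this $u$ as a candidate at any $x\ge0$, we get
\[
f_k(x)\le f_k(y)+\ip{\log y-\log u}{x-y}+D(x,y).
\]
A convex function that is touched from above by a smooth function at an interior point is differentiable there, with the same gradient. So $f_k$ is differentiable at all positive points, hence continuously differentiable by convexity, and its restriction to $\Delta$ lies in $\mathrm{Ent}_d(1)$.

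Answer the $k$-th query $y$ with the oracle for $f_k$. We have $y_{j_k}\le5/(4d)$. For $i>k$ we also have $u_{j_i}\ge y_{j_i}\ge y_{j_k}$, and so
\[
u_{j_k}-u_{j_i}\le\frac\alpha{1-\alpha}\,y_{j_k}\le2\alpha\cdot\frac5{4d}\le\kappa .
\]
By \eqref{eq:hide}, $f_K(y)\le\alpha\varphi_K(u)+D(y,u)=f_k(y)$. Since $f_K\ge f_k$, the two functions have the same value and the same gradient at $y$. All answers are therefore those of the oracle for $f_K$.

The output $\hat x$ satisfies $\hat x_{j_K}\le1/(4K)$. Keeping only this coordinate in the definition of $f_K$, we find
\begin{align*}
f_K(\hat x)&\ge\min_{s\ge0}\{\alpha(c_K-s)+D(\hat x_{j_K},s)\}=\alpha c_K+\hat x_{j_K}\log(1-\alpha)\\
&\ge\alpha(c_K-2\hat x_{j_K})\ge\frac\alpha{4K}.\qedhere
\end{align*}
\end{proof}

\section{Conclusion}

The entropic proximal point method can be accelerated at a fixed proximal parameter, for every convex objective. For $\sqrt d\le N\le d/5-1$, the optimal deterministic error is $\Theta(\beta Md/N^3)$. For $N\le d^{1/2-a}$ with a fixed $a>0$ and $d$ large, it is $\Theta(\beta M\log d/N)$, so the plain iteration used by IBPUOT is already optimal among black-box outer iterations. Entropy-smooth gradient methods have the same threshold $\sqrt d$ and the same cubic rate beyond it.

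Two questions remain. In the window $d=N^{2+o(1)}$ with $d/N^2\to\infty$, the bounds in \eqref{eq:main} differ by a factor of at most $\mathcal O(\log d)$. We also do not know whether the cubic rate can be attained with centers that cost no more than a Scaling iteration.

\end{document}
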